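# Validity vs. Optimality: The Price of Substitutes in GenAI Content Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Simchi-Levi and Xu (2026) study a platform that buys human content in $K$ domains and uses generative AI (GenAI) to transfer it across domains. They call a mechanism *valid* if a creator's order never rises with her own cost and never falls with a rival's, and they state that their optimal mechanisms are valid. We show that this fails already with three domains, and we determine how close to optimal a valid mechanism can be. Throughout, the exponents of the production technology are bounded below by a positive constant. Under their distributional assumptions, which include independent costs, the worst-case loss is a factor between $\Omega(\sqrt K)$ and $O(\sqrt K\log K)$, for both expected payment and expected production cost. Without a prior, the loss in production cost lies between $\Omega(K\Delta(K))$ and $O(K\Delta(K)^{c})$ for a constant $c>0$, where $\Delta(K)$ is the extremal density in the Ruzsa–Szemerédi $(6,3)$ problem. This loss is therefore $K^{1-o(1)}$ and yet $o(K)$. The upper bounds are existence results, with no claim about running time.

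## 1 Introduction

Content bought for one domain can train a model that serves many others. Ai, Simchi-Levi and Xu (2026), henceforth ASX, build this feature into procurement. Their platform must meet a demand in each of $K$ domains, and every purchase contributes to other domains through a power law.

ASX work with *valid* mechanisms, which treat creators as substitutes: when a rival becomes more expensive, a creator's order does not shrink. They state that their payment-minimizing and welfare-maximizing mechanisms have this property, and they use it to compare market structures.

Transferability, however, also creates complements. Two specialists may compete jointly against one creator whose content transfers to both of their domains. When one specialist becomes expensive, the platform switches to that creator and drops the other specialist too. Validity is thus a real restriction, which leads to our first question:

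<p align="center"><i>How much does a platform lose by insisting on validity?</i></p>

Section 3 answers this up to a logarithmic factor in the Bayesian model of ASX. The mechanism there relies on a known product distribution of costs. The welfare-maximizing allocation of ASX uses no distribution at all, so we also ask:

<p align="center"><i>What can a valid mechanism guarantee without a prior?</i></p>

Spending the same amount on every creator is valid and loses a factor $K$. Section 4 shows that one can do better, but only slightly, and that the possible gain is governed by a classical quantity in extremal graph theory.

### 1.1 Our Contributions

Let $\alpha>0$ be a lower bound on the exponents of the technology. Asymptotic statements treat $\alpha$ as fixed.

**A square-root law under independent costs.** We construct markets satisfying the distributional assumptions of ASX in which every valid mechanism incurs $\Omega(\sqrt K)$ times the optimal expected payment, and likewise for production cost (Theorem 3.1). Under the same assumptions, each objective admits a valid $O(\alpha^{-2}\sqrt K\log K)$-approximation (Theorem 3.2).

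**A Ruzsa–Szemerédi law without a prior.** Let $K^2\Delta(K)$ be the largest number of triangles in a $K$-vertex tripartite graph whose every edge lies in exactly one triangle. The best worst-case ratio for production cost lies between
$$\tfrac12\,3^{-1/\alpha}\,K\Delta(K)\qquad\text{and}\qquad 5K\Delta(K)^{\alpha^4/530}$$
(Theorems 4.1 and 4.2). The factor that can be saved over equal spending is therefore polynomially related to $1/\Delta(K)$. The lower bound also holds for a known correlated prior, so independence is essential to the square-root law.

### 1.2 Related Works

The closest work we know concerns *vertex cover auctions* (Kempe et al., 2010; Minooei and Swamy, 2012) and *universal set cover* (Jia et al., 2005). In both settings the loss is at most about the square root of the number of constraints. Our prior-free lower bound is almost linear in the number of creators and constraints together. We know of no earlier nearly tight bound for valid mechanisms in either of our settings. Appendix A gives a fuller comparison and identifies the ideas we borrow.

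## 2 Valid Procurement in Platform-Creator Markets

### 2.1 The Model

We use the model of ASX with $K\ge3$ domains. Creator $j$ produces $x_j$ units at cost $c_jx_j^{\rho_j}$, where $c_j>0$ is private and $\rho_j\ge1$ is public. The platform must ensure
$$x_r+\sum_j\mu_{jr}x_j^{\gamma_{jr}}\ge d_r\qquad\text{for all }r\in[K],$$
where $\mu_{jr}\ge0$ and $0<\gamma_{jr}\le1$. We call this an **$\alpha$-market** if $\gamma_{jr}/\rho_j\ge\alpha$ for all $j,r$.

Following ASX, put $y_j=x_j^{\rho_j}$, so that the production cost is $c\cdot y$. Let $R=\{r:d_r>0\}$ be the set of *demands*, assumed nonempty. A vector $y\ge0$ *meets* demand $r$ if
$$\sum_j g_{rj}(y_j)\ge1,\qquad\text{where}\quad g_{rj}(t)=\frac{\mathbb 1\{j=r\}\,t^{1/\rho_j}+\mu_{jr}t^{\gamma_{jr}/\rho_j}}{d_r}.$$
It is *feasible* if it meets every demand. Creator $j$ is a *supplier* of $r$ if $g_{rj}\not\equiv0$. In that case $g_{rj}$ is concave, strictly increasing and unbounded. In an $\alpha$-market,
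$$s^\alpha g_{rj}(t)\le g_{rj}(st)\le s\,g_{rj}(t)\qquad\text{for } s\ge1. \tag{1}$$
Let $\Psi(c)$ be the minimum of $c\cdot y$ over feasible $y$. This function is positive, nondecreasing and homogeneous of degree one.

**Definition 2.1 (Valid mechanisms; ASX, Definition 2.1).** A feasible allocation rule $y(\cdot)$ is *valid* if each $y_k(c)$ is nonincreasing in $c_k$ and nondecreasing in $c_j$ for all $j\ne k$. A mechanism is valid if its allocation rule is.

**Assumption 2.1 (ASX, Assumptions 2.1–2.3).** The costs are independent. Each $c_k$ has a density $f_k$ bounded away from zero on a bounded interval $[a_k,b_k]$, and $f_k/F_k$ is nonincreasing, where $F_k$ is the distribution function.

If $a_k=0$, we ignore the null event $c_k=0$. The virtual cost $\phi_k(c_k)=c_k+F_k(c_k)/f_k(c_k)$ is increasing.

We use the following standard facts (Myerson, 1981; ASX, proof of Theorem 2.1). If each $y_k$ is nonincreasing in $c_k$, the payments
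$$p_k(c)=c_ky_k(c)+\int_{c_k}^{b_k}y_k(t,c_{-k})\,dt \tag{2}$$
make the mechanism incentive compatible (IC) and individually rational (IR), both ex post. Under Assumption 2.1 its expected payment is $\mathbb E[\phi(c)\cdot y(c)]$. The least expected payment of any feasible IC and IR mechanism is $\mathbb E\Psi(\phi(c))$, attained by mechanism $\mathcal M_1$ of ASX. The least expected production cost is $\mathbb E\Psi(c)$, attained by their $\mathcal M_2$.

### 2.2 The Optimal Mechanisms Need Not Be Valid

Set all exponents to one. Take a hub $0$ with no demand and leaves $1,\dots,n$ with constraints $y_i+y_0\ge1$.

For $n=2$, the unique optimum at $c=(3,1,1)$ is $y=(0,1,1)$. At $c=(3,1,3)$ it is $y=(1,0,0)$. Creator 1 loses her order when creator 2's cost rises. With independent uniform costs on $[0,4]$ we have $\phi(c)=2c$, so neither $\mathcal M_1$ nor $\mathcal M_2$ is valid. The union mechanism $\mathcal M_4$ of ASX has the same allocation as $\mathcal M_2$. Hence the validity assertions in their Theorems 2.1–2.3 fail. The IC, IR and optimality assertions are unaffected.

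The failure also affects their comparisons. Let the leaf costs be uniform on $[0,1]$ and the hub cost uniform on $[0.6n,0.7n]$. With probability tending to one, $1+\sum_{i\ge1}c_i<0.6n$, and then $\mathcal M_2$ pays every leaf $1$. Their union and broker mechanisms $\mathcal M_4$ and $\mathcal M_5$ pay $\Psi(b)=0.7n$. So for large $n$ the inequality $Rev_2\ge Rev_4$ in their Theorems 2.4 and 3.3 is reversed.

### 2.3 Binary Markets

Our lower bounds hold for any prescribed common exponents $\rho\ge1$ and $\gamma\in(0,1]$, with $\alpha=\gamma/\rho$. They use *binary markets*, in which $d_r,\mu_{jr}\in\{0,1\}$ and $\mu_{rr}=0$. One unit from any supplier then meets a demand.

Put $\kappa=3^{-1/\alpha}$ and $\eta=(3K)^{-1/\alpha}$. Since $g_{rj}(t)\le t^\alpha$ for $t\le1$, we have the following.

**Lemma 2.1.** *In a binary market, suppose $y$ meets demand $r$ and two suppliers of $r$ each deliver less than $\kappa$. Then another supplier of $r$ delivers at least $\eta$.*

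The mean of a lottery over valid rules is feasible and valid, and has the same expected cost. Our lower bounds therefore also cover such lotteries.

## 3 Valid Procurement with Independent Costs

### 3.1 A Lower Bound for Payment and Production Cost

**Theorem 3.1.** *For every $K\ge3$ and all common exponents $\rho,\gamma$, there are a binary market and a prior satisfying Assumption 2.1 for which every valid rule satisfies*
$$\mathbb E[c\cdot y(c)]\ \ge\ \frac{\kappa\sqrt K}{28}\,\mathbb E\Psi(\phi(c))\ \ge\ \frac{\kappa\sqrt K}{28}\,\mathbb E\Psi(c).$$
*Thus every valid IR mechanism loses at least the factor $\kappa\sqrt K/28$ in both expected payment and expected production cost.*

The construction adds $n$ auxiliary creators to the hub-and-leaves market. Auxiliary creator $i'$ supplies every leaf except $i$, and is occasionally almost free. When only $i'$ is almost free, the platform wants to buy from leaf $i$. When none is, it wants to buy only from the hub. Validity forces it to keep, in this last state, the leaf orders from all the other states.

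### 3.2 The Nearly Optimal Valid Mechanism $\mathcal V_1$

The matching mechanism gives each demand its own clock. As the clock rises, the demand makes private purchases and also activates shared *baskets*, which are designed from the prior.

Define a smooth cap $h$ by
$$h(0)=0,\qquad h'(s)=\max\{0,\,1-(s/2)^{2/\alpha}\}.$$
For weights $w\in\mathbb R_+^R$ and a unit cost $t>0$, let
$$q_j(w,t)=\arg\max_{u\ge0}\Big\{\sum_r w_r\,h(g_{rj}(u))-tu\Big\}. \tag{3}$$
The maximizer is unique (Appendix B.2). Write $q(w,c)=(q_j(w,c_j))_j$, and set
$$U(c)=2\Psi(c)/\alpha,\qquad \beta=(2K)^{-2/\alpha},\qquad L=3\ln(6K/\beta).$$
An event is *increasing* if raising costs preserves it.

**Lemma 3.1 (Baskets).** *Consider an $\alpha$-market with independent positive costs. For every $B>0$ there are nonincreasing functions $z^B_j\ge0$ and a set $S_B\subseteq R$ with the following properties, where $z^B(c)=(z_j^B(c_j))_j$.*

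- *(a) $t\,z_j^B(t)\le3\sqrt K B$ for all $j$ and $t>0$.*
- *(b) For every increasing event $\mathcal E$, we have $\mathbb E[\mathbb 1_{\mathcal E}\;c\cdot z^B(c)]\le(1+\sqrt KL)\,B\Pr[\mathcal E]$.*
- *(c) At every $c$, the vector $4z^B(c)$ meets all but at most $\sqrt K\,U(c)/B$ of the demands outside $S_B$.*
- *(d) For $r\in S_B$, the probability that $4z^B(c)$ does not meet $r$ is at most $(\beta/K)\Pr[\Psi(c)\ge\beta B]$.*

The relative bounds in (b) and (d) matter because $\mathbb E\Psi$ may be dominated by very rare events, as it is in Theorem 3.1.

Below, $B$ ranges over all integer powers of two, $e_r$ is the $r$-th unit vector, and $\chi(s)=\min\{1,\max\{0,2s-1\}\}$.

> **Algorithm 1.** Mechanism $\mathcal V_1$ for independent costs.
>
> **Input:** reports $c$ and the baskets of Lemma 3.1.
> 1. Define $D_{rj}(\lambda,t)=4q_j(\lambda e_r,t)+4\sum_B\chi(\lambda/B)\,z_j^B(t)$.
> 2. For each $r\in R$, let $\lambda_r$ be the least $\lambda\ge0$ at which $(D_{rj}(\lambda,c_j))_j$ meets $r$.
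> 3. Set $y_j(c)=\max_rD_{rj}(\lambda_r,c_j)$.
>
> **Output:** allocations $x_j=y_j^{1/\rho_j}$ and payments (2).

**Theorem 3.2.** *In every $\alpha$-market with independent positive costs of finite mean, the allocation rule of $\mathcal V_1$ is valid and satisfies*
$$\mathbb E[c\cdot y(c)]\le C\alpha^{-2}\sqrt K\log K\cdot\mathbb E\Psi(c),$$
*where $C$ is an absolute constant. Under Assumption 2.1, computing the allocation from virtual costs gives a valid, IC and IR mechanism whose expected payment is within the same factor of the optimum.*

## 4 Valid Procurement without a Prior

The *ratio* of a rule is $\sup_c\,c\cdot y(c)/\Psi(c)$, over all positive cost vectors. Let $\mathrm{PoV}_\alpha(K)$, the prior-free *price of validity*, be the supremum over $K$-domain $\alpha$-markets of the infimum ratio of a valid rule.

The equal-spending rule $y_j=\Psi(c)/c_j$ dominates every optimal allocation, so it is feasible. It is valid because $y_j=\Psi(c/c_j)$. Hence $\mathrm{PoV}_\alpha(K)\le K$.

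Call a tripartite graph *triangle-unique* if each of its edges lies in exactly one triangle. Recall that $K^2\Delta(K)$ is the largest number of triangles in such a graph on $K$ vertices. It is known that
$$e^{-O(\sqrt{\log K})}\le\Delta(K)\le e^{-\Omega(\log^*K)}. \tag{4}$$
Ruzsa and Szemerédi (1978) proved the lower bound using Behrend's (1946) construction, and showed that $\Delta(K)\to0$. The stated upper bound follows from Fox (2011).

### 4.1 An Almost Linear Lower Bound

**Theorem 4.1.** *For every $K\ge3$ and all common exponents $\rho,\gamma$, there is a binary market in which every valid rule has ratio at least $\frac\kappa2K\Delta(K)$. Moreover, there is a correlated prior on at most $K$ cost vectors under which every valid rule satisfies*
$$\mathbb E[c\cdot y(c)]\ge\tfrac\kappa2K\Delta(K)\,\mathbb E\Psi(c).$$

The domains are the vertices of a triangle-unique graph. Each triangle represents two creators competing for one demand. Uniqueness lets a single demand host many such contests without interference. This is how $K$ constraints can support $K^{2-o(1)}$ contests.

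### 4.2 The Sublinear Valid Mechanism $\mathcal V_2$

Conversely, dense triangle-unique graphs are the only obstacle to improving on equal spending.

For a supplier $j$ of $r$, let $\theta_{rj}=g_{rj}^{-1}(1)$ be the amount with which $j$ alone meets $r$. The *level graph* of the market is bipartite. It joins $r\in R$, on the left, to $(j,\ell)\in[K]\times\mathbb Z$, on the right, when $2^\ell\le\theta_{rj}<2^{\ell+1}$. It has one edge for each demand–supplier pair. A matching is *induced* if the graph has no other edge among its endpoints.

Put $\varepsilon=3\Delta(K)^{1/5}$.

**Lemma 4.1 (Coloring).** *Suppose $\varepsilon\le1$. Let $\mathcal G$ be a bipartite graph with at most $K$ left vertices and at most $K^2$ edges. Its edges can be colored red and blue so that every right vertex has at most $\varepsilon K$ red edges and every induced matching of $\mathcal G$ has at most $2\varepsilon K$ blue edges.*

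Set
$$\sigma=3/\alpha^2,\qquad \nu=\sigma^2+3\sigma+3,\qquad P=\varepsilon^{-1/(5\nu+1)},$$
$$M_1=P^{\sigma+1},\qquad M_2=(PM_1)^{\sigma+1}.$$
Let $s_r(c)$ be the solution $s$ of $\sum_jg_{rj}(s/c_j)=1$. It is the least equal expenditure that meets $r$.

> **Algorithm 2.** Mechanism $\mathcal V_2$ without a prior.
>
> **Input:** reports $c$. If $P<2$, use equal spending. Otherwise:
> 1. Use a fixed coloring of the level graph from Lemma 4.1. Put $m_{rj}=M_1$ on red edges and $m_{rj}=M_2$ on blue edges.
> 2. For each $r\in R$, let $\lambda_r=\min\{s_r(c),\ \min_jc_j\theta_{rj}/m_{rj}\}$, where $j$ ranges over the suppliers of $r$.
> 3. Demand $r$ requests $\lambda_r/c_j$ from every creator $j$. It also requests $\theta_{rj}$ from every supplier with $\lambda_r/c_j\ge\theta_{rj}/m_{rj}$.
> 4. Let $y_j(c)$ be the largest request made to $j$.
>
> **Output:** allocations $x_j=y_j^{1/\rho_j}$ and, given upper bounds $b_j$ on costs, payments (2).

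**Theorem 4.2.** *In every $\alpha$-market, the allocation rule of $\mathcal V_2$ is valid and has ratio at most $5K\Delta(K)^{\alpha^4/530}$.*

Expensive requests along blue edges are few, since otherwise they would contain a large induced matching. A demand makes an expensive request along a red edge only if it also has a red edge to a major supplier in the optimal allocation. Few demands have such an edge.

### 4.3 Comparison of the Bounds

Theorems 4.1 and 4.2, together with (4), give the following.

**Corollary 4.2.** *For fixed $\alpha\in(0,1]$ and $K\to\infty$,*
$$\log\frac{K}{\mathrm{PoV}_\alpha(K)}=\Theta\Big(\log\frac1{\Delta(K)}\Big).$$
*In particular, $Ke^{-O(\sqrt{\log K})}\le\mathrm{PoV}_\alpha(K)\le Ke^{-\Omega(\log^*K)}$.*

For example, valid rules with ratio $K/(\log K)^{\Omega(1)}$ exist in all $\alpha$-markets if and only if $\Delta(K)\le(\log K)^{-\Omega(1)}$.

## 5 Conclusion and Discussion

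Data transferability makes validity and optimality incompatible. With exponents bounded away from zero, the loss is $\sqrt K$ up to a logarithm under Assumption 2.1. Without a prior, the loss in production cost is barely sublinear, and the gap to $K$ is tied to the $(6,3)$ problem.

Several questions remain. Is the logarithm in Theorem 3.2 necessary? The baskets come from a fixed point and the coloring from a search for induced matchings. Can the same guarantees be achieved in polynomial time? The prior in Theorem 3.1 has an exponentially wide cost range, whereas the range in Theorem 4.1 is polynomial. What is the right exponent for independent costs of polynomial range? Finally, do the upper bounds survive when $\alpha$ tends to zero quickly with $K$?

## A Omitted Details in Section 1

### A.1 Related Works

**Substitutes in mechanism design.** Validity imposes a gross-substitutes condition (Kelso and Crawford, 1982) on the buyer's rule. Milgrom and Segal (2020) relate such conditions to clock auctions. Immorlica et al. (2008) prove polynomial lower bounds for cross-monotonic cost sharing in covering games. Their monotonicity concerns the charges to users, whereas ours concerns the orders to suppliers.

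**Covering auctions.** The scaled edge-threshold mechanisms of Minooei and Swamy (2012) are valid rules for vertex cover. They achieve ratio $\lambda_{\max}+1$, where $\lambda_{\max}$ is the largest adjacency eigenvalue. This is $O(\sqrt m)$ on a graph with $m$ edges. Our proof of Theorem 4.1 adapts the pairwise-competition argument from frugality lower bounds (Karlin et al., 2005; Elkind et al., 2007; Kempe et al., 2010). The new step is to let many contests share one constraint. The overpayment in Section 2.2 is the familiar behavior of VCG with complementary sellers (Archer and Tardos, 2007).

**Universal covering.** Jia et al. (2005) assign each of $n$ elements to a set before learning which elements need covering. With known set costs, they prove bounds of $O(\sqrt{n\log n})$ and $\Omega(\sqrt n)$. Grandoni et al. (2013) obtain logarithmic guarantees when elements appear independently. The balance between shared and private purchases in $\mathcal V_1$ follows this literature. In our setting all costs are private and the constraints are nonlinear, and Theorem 3.1 shows that independence no longer yields a logarithmic ratio.

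**Ruzsa–Szemerédi graphs.** Goel et al. (2012) tie the size of matching sparsifiers to the density of these graphs, and Lemma 4.1 is in that spirit. The correspondence between induced matchings and triangle-unique graphs is classical.

## B Omitted Details in Section 3

### B.1 Proof of Theorem 3.1

**The market.** Let $n=\lfloor(K-1)/2\rfloor\ge K/4$. The domains are a hub $0$, leaves $1,\dots,n$, auxiliaries $1',\dots,n'$, and one idle domain if $K$ is even. Only the leaves have demand. The suppliers of leaf $i$ are $i$, the hub, and all $j'$ with $j\ne i$.

Put
$$\omega=\frac1{1+\sqrt n},\qquad \pi=(1-\omega)^n,\qquad \delta=\frac\pi6,\qquad H=\frac{\sqrt n}{\eta}.$$
The costs are independent, with the following distributions.

- The hub cost is uniform on $[\sqrt n,2\sqrt n]$.
- Leaf and idle costs are uniform on $[1,2]$.
- Each auxiliary is *cheap* with probability $\omega$, and its cost is then uniform on $[\delta,2\delta]$. Otherwise its cost is uniform on $[2\delta,2\delta+2nH]$.

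The auxiliary density is nonincreasing, since $(1-\omega)/(2nH)\le\omega\le\omega/\delta$. Assumption 2.1 therefore holds.

**The optimum.** The virtual cost is at most $3\sqrt n$ for the hub, $3$ for a leaf, and $3\delta$ for a cheap auxiliary. Consider three cases.

- With probability $\pi$, no auxiliary is cheap. Buy one unit from the hub.
- With probability $\pi\sqrt n$, exactly one auxiliary $i'$ is cheap. Buy one unit each from $i'$ and $i$.
- Otherwise, buy one unit each from two cheap auxiliaries.

Each purchase is feasible, so
$$\mathbb E\Psi(c)\le\mathbb E\Psi(\phi(c))\le3\pi\sqrt n+3\pi\sqrt n+6\delta\le7\pi\sqrt n .$$

**Valid rules.** Let $A$ be the event that all auxiliary costs are at least $H$. Let $A_i$ be the event that $i'$ is cheap and all other auxiliary costs are at least $H$. These events are disjoint. Since $(1-\frac1{2n})^n\ge\frac12$,
$$\Pr[A]\ge\frac\pi2,\qquad \Pr[A_i]\ge\frac{\pi}{2\sqrt n}.$$

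Draw $c$ conditionally on $A$. Obtain $c^{(i)}$ by replacing coordinate $i'$ with an independent cheap draw. Then $c^{(i)}$ has the conditional law given $A_i$. Let $u_i=\Pr[y_i(c^{(i)})\ge\kappa]$.

Validity gives $y_i(c)\ge y_i(c^{(i)})$. The expected cost given $A$ is therefore at least $\kappa\sum_iu_i$.

If $y_i(c^{(i)})<\kappa$, then by Lemma 2.1 either the hub delivers at least $\kappa$ at $c^{(i)}$, or some $j'\neq i'$ delivers at least $\eta$. Either purchase costs at least $\kappa\sqrt n$. Hence the unconditional expected cost is at least
$$\frac\pi2\,\kappa\sum_iu_i+\sum_i\frac{\pi}{2\sqrt n}(1-u_i)\,\kappa\sqrt n=\frac{\kappa\pi n}2 .$$
The ratio to $\mathbb E\Psi(\phi(c))$ is at least $\kappa\sqrt n/14\ge\kappa\sqrt K/28$. Finally, IR implies that expected payment is at least expected production cost. ∎

### B.2 Properties of the Purchases in (3)

The function $h$ is nondecreasing and concave with $h(0)=0$, so it is subadditive. It also satisfies $h(s)\le s$ and
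$$h(1)=1-\frac{2^{-2/\alpha}}{1+2/\alpha}\ge1-\frac\alpha8 .$$

For a supplier $j$ of $r$, the function $h\circ g_{rj}$ is strictly concave on $[0,g_{rj}^{-1}(2)]$ and constant afterwards. The objective in (3) is thus strictly concave up to some point, possibly zero, and strictly decreasing after it. So the maximizer is unique and bounded uniformly in $(w,t)$. By the maximum theorem it is continuous.

Comparing the optimality inequalities at two values of $t$ shows that $q_j$ is nonincreasing in $t$. Consequently $q_j(\lambda e_r,t)=q_j(e_r,t/\lambda)$ is nondecreasing in $\lambda>0$. It vanishes at $\lambda=0$.

**Lemma B.1.** *Let $q=q(w,c)$ and $G_{rj}=g_{rj}(q_j)$.*

- *(i) For every $j$, we have $c_jq_j\le\sum_rw_rG_{rj}h'(G_{rj})$.*
- *(ii) The demands not met by $4q$ have total weight at most $U(c)$.*

*Proof.* Part (i) is trivial if $q_j=0$. Otherwise the first-order condition is $c_j=\sum_rw_rh'(G_{rj})g'_{rj}(q_j)$, and concavity gives $q_jg'_{rj}(q_j)\le G_{rj}$.

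For (ii), let $y^*$ be optimal at $c$ and put $v_j=\max\{q_j,y_j^*\}$. Summing the optimality inequalities of the $q_j$ gives
$$\sum_rw_r\sum_j\big[h(g_{rj}(v_j))-h(G_{rj})\big]\le c\cdot(v-q)\le\Psi(c).$$
Every bracket is nonnegative. Since $v$ is feasible, subadditivity gives $\sum_jh(g_{rj}(v_j))\ge h(1)\ge1-\alpha/8$.

If $4q$ does not meet $r$, then (1) gives
$$\sum_jh(G_{rj})\le\sum_jG_{rj}<4^{-\alpha}\le1-\tfrac34\alpha .$$
The inner sum for such an $r$ is therefore at least $\alpha/2$, which proves (ii). ∎

### B.3 Proof of Lemma 3.1

Put $\tau=B/\sqrt K$. For $w\in[0,\tau]^R$, define
$$z_j(t)=\max\Big\{q_j(w,t),\frac B{Kt}\Big\},\qquad G_{rj}=g_{rj}(z_j(c_j)).$$
Each $G_{rj}$ is a nonincreasing function of $c_j$ alone.

**Choosing the weights.** We claim that there are $w$ and numbers $\ell_{rj}\in[0,2]$ such that
$$\ell_{rj}\,\mathbb E[h'(G_{rj})]=\mathbb E[G_{rj}h'(G_{rj})], \tag{5}$$
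$$w_r>0\ \Rightarrow\ \sum_j\ell_{rj}\le L,\qquad\quad w_r<\tau\ \Rightarrow\ \sum_j\ell_{rj}\ge L. \tag{6}$$

Consider the compact convex set $[0,\tau]^R\times[0,2]^{R\times[K]}$. Map $(w,\ell)$ to all points $(w',\ell')$ of this set for which $w'_r$ maximizes $w'_r(L-\sum_j\ell_{rj})$ for each $r$, and $\ell'$ solves (5) at $w$.

The values of this map are convex. They are nonempty because $h'$ vanishes on $[2,\infty)$. Both expectations in (5) are continuous in $w$ by bounded convergence, so the graph is closed. Kakutani's fixed-point theorem proves the claim.

Fix such a point. Set $z^B=z$ and $S_B=\{r:w_r<\tau\}$.

**Part (a).** We have
$$c_jz_j(c_j)\le\frac BK+\sum_rw_rG_{rj}h'(G_{rj}). \tag{7}$$
This is trivial if $z_j=B/(Kc_j)$, and follows from Lemma B.1(i) otherwise. The right side is at most $B/K+2K\tau\le3\sqrt KB$.

**Part (b).** By independence, $\psi(c_j)=\Pr[\mathcal E\mid c_j]$ is nondecreasing. By (5), the variable $\xi=(G_{rj}-\ell_{rj})h'(G_{rj})$ has mean zero. It is nonnegative on an initial interval of values of $c_j$ and nonpositive afterwards.

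Choose a constant $\psi_0$ separating the values of $\psi$ on these two intervals. Then $\mathbb E[\psi\xi]\le\psi_0\mathbb E\xi=0$. Since $h'\le1$, it follows that
$$\mathbb E[\mathbb 1_{\mathcal E}\,G_{rj}h'(G_{rj})]\le\ell_{rj}\Pr[\mathcal E].$$
Now multiply (7) by $\mathbb 1_{\mathcal E}$, take expectations and sum over $j$. By (6), $\sum_rw_r\sum_j\ell_{rj}\le K\tau L=\sqrt KLB$, which gives (b).

**Part (c).** Each demand outside $S_B$ has weight $\tau$, and $z(c)\ge q(w,c)$. Lemma B.1(ii) bounds the number of unmet ones by $U(c)/\tau$.

**Part (d).** Let $r\in S_B$. If $4z(c)$ does not meet $r$, then $\sum_jG_{rj}<1$. In that case $\prod_jh'(G_{rj})\ge1-\frac12\sum_jG_{rj}\ge\frac12$, and so
$$\prod_jh'(G_{rj})e^{-G_{rj}}\ge\frac1{2e}\ge\frac16 .$$
On $[0,2]$ we have $e^{-s}\le1-s/3$. Thus (5) gives
$$\mathbb E[h'(G_{rj})e^{-G_{rj}}]\le(1-\ell_{rj}/3)\,\mathbb E[h'(G_{rj})]\le e^{-\ell_{rj}/3}\Pr[G_{rj}<2].$$
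By Markov's inequality, independence and (6), the probability that $r$ is unmet is at most
$$6e^{-L/3}\Pr[G_{rj}<2\text{ for all }j]=\frac\beta K\Pr[G_{rj}<2\text{ for all }j].$$

It remains to show that the last event implies $\Psi(c)\ge\beta B$. Suppose it holds and $\Psi(c)<\beta B$. An optimal $y^*$ then satisfies
$$y_j^*\le\frac{\Psi(c)}{c_j}\le(2K)^{-1/\alpha}\frac{B}{Kc_j}\le(2K)^{-1/\alpha}z_j(c_j).$$
By (1), $g_{rj}(y_j^*)\le G_{rj}/(2K)<1/K$ for every $j$. This contradicts feasibility. ∎

### B.4 Proof of Theorem 3.2

**The rule is well defined.** Only scales $B<2\lambda$ contribute to $D_{rj}(\lambda,t)$. By Lemma 3.1(a), for fixed $t$ the series converges uniformly on bounded intervals of $\lambda$. Hence $D_{rj}$ is continuous and nondecreasing in $\lambda$, vanishes at $\lambda=0$, and is nonincreasing in $t$.

Lemma B.1(ii), with $w=\lambda e_r$, shows that $r$ is met whenever $\lambda>U(c)$. So $\lambda_r$ exists and $\lambda_r\le U(c)$. Writing $y_j^r=D_{rj}(\lambda_r,c_j)$, continuity gives
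$$\sum_jg_{rj}(y^r_j)=1. \tag{8}$$
In particular, $y=\max_ry^r$ is feasible.

**Validity.** Raise $c_k$. Then $\lambda_r$ weakly rises, and so does $y_j^r$ for each $j\ne k$. If $k$ supplies $r$, then (8) forces $y_k^r$ to weakly fall. If $k$ does not supply $r$, then $\lambda_r$ is unchanged, and again $y_k^r$ weakly falls. Taking the maximum over $r$ preserves both monotonicities.

**Cost.** Lemma B.1(i) and (8) give $c\cdot q(\lambda_re_r,c)\le\lambda_r$. Therefore
$$c\cdot y\le4\sum_r\lambda_r+4\sum_{B<2U(c)}c\cdot z^B(c). \tag{9}$$
The event $\{B<2U(c)\}$ is increasing, and $\sum_{B<2U}B\le4U$. By Lemma 3.1(b), the last sum in (9) has expectation at most $4(1+\sqrt KL)\,\mathbb EU$.

For the first sum, use $\lambda_r\le\sum_{B<\lambda_r}B$. If $B<\lambda_r$, then $B<U$. Moreover $4z^B(c)$ does not meet $r$, since $D_{rj}(B,\cdot)\ge4z_j^B$.

By Lemma 3.1(c), the pairs $(r,B)$ with $r\notin S_B$ contribute at most
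$$\sum_{B<U}\min\{KB,\sqrt KU\}\le\big(3+\tfrac12\log_2K\big)\sqrt K\,U.$$
Here the scales $B\le U/\sqrt K$ contribute at most $2\sqrt KU$, and there are at most $1+\frac12\log_2K$ other scales.

By Lemma 3.1(d), the pairs with $r\in S_B$ contribute in expectation at most
$$\sum_B\beta B\Pr[\Psi\ge\beta B]\le2\,\mathbb E\Psi .$$
Since $U=2\Psi/\alpha$ and $L=O(\alpha^{-1}\log K)$, inequality (9) yields the claimed bound.

**Payment.** Under Assumption 2.1 the virtual costs are independent, positive and bounded. Construct $y(\cdot)$ for their distribution. The rule $c\mapsto y(\phi(c))$ is valid because each $\phi_k$ is increasing. With payments (2) it is IC and IR. Its expected payment is $\mathbb E[\phi(c)\cdot y(\phi(c))]$, which is within the stated factor of $\mathbb E\Psi(\phi(c))$. ∎

## C Omitted Details in Section 4

### C.1 Proof of Theorem 4.1

Take a triangle-unique graph on $K$ vertices with parts $R,S,O$ and $T=K^2\Delta(K)$ triangles. Its vertices are the domains. Those in $R$ have demand one, and the others have demand zero. The suppliers of $r\in R$ are $r$ and its neighbors.

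Put $H=K^2/\eta$. For each $v\in S\cup O$, define a cost vector $c^v$ as follows.

- A creator $u\in S\cup O$ has cost $1$ if $u=v$ or $u$ is adjacent to $v$. Otherwise her cost is $H$.
- A creator $r\in R$ has cost $H$ if $r$ is adjacent to $v$. Otherwise her cost is $1/K$.

Buying one unit from $v$ and from each $r\in R$ not adjacent to $v$ is feasible. Thus $\Psi(c^v)\le2$.

We claim that every valid rule satisfies
$$\sum_{v\in S\cup O}c^v\cdot y(c^v)\ge\kappa T. \tag{10}$$

Fix a triangle $(r,s,o)\in R\times S\times O$, and let $c$ be the coordinatewise minimum of $c^s$ and $c^o$. Creators $s$ and $o$ have cost $1$ in all three vectors.

Every other supplier $u$ of $r$ has cost $H$ in all three vectors. For $u=r$ this is the definition. Any other such $u$ is adjacent to neither $s$ nor $o$, because it would otherwise form a second triangle on the edge $rs$ or $ro$.

Suppose that $y_u(c)\ge\eta$ for some triangle and some such $u$. Since $c^s\ge c$ and $c^s_u=c_u$, validity gives $y_u(c^s)\ge\eta$. The cost at $c^s$ is then at least $K^2\ge T$, and (10) holds.

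Otherwise, Lemma 2.1 gives $\max\{y_s(c),y_o(c)\}\ge\kappa$ for every triangle. Validity gives $y_s(c^o)\ge y_s(c)$ and $y_o(c^s)\ge y_o(c)$. Hence
$$y_s(c^o)+y_o(c^s)\ge\kappa .$$
Distinct triangles have distinct edges $so$, so summing over triangles proves (10).

Under a uniformly random $v\in S\cup O$, the expected cost is at least $\kappa T/K=\kappa K\Delta(K)$, while $\Psi(c^v)\le2$ for every $v$. Both assertions follow. ∎

### C.2 Proof of Lemma 4.1

Call a right vertex *heavy* if its degree exceeds $\varepsilon K$. There are at most $K/\varepsilon$ heavy vertices.

Choose a maximal family of edge-disjoint induced matchings of $\mathcal G$, each having more than $\varepsilon K$ edges and only heavy right endpoints. The family has at most $K/\varepsilon$ members. Let $E_0$ be their union.

**The set $E_0$ is small.** Form a graph on the left vertices and the heavy vertices, with edge set $E_0$. For each chosen matching, add a new vertex joined to all endpoints of that matching.

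Because the matchings are induced, every triangle consists of an edge of $E_0$ and the new vertex of its matching. Because they are edge-disjoint matchings, every edge lies in exactly one triangle. We thus have a triangle-unique graph with $|E_0|$ triangles. Pad it with isolated vertices to have $N=\lfloor3K/\varepsilon\rfloor$ vertices.

Choose $K$ of its vertices uniformly at random, and keep only the edges of triangles that lie entirely in the sample. The result is triangle-unique. Since $K\ge3$, each triangle survives with probability
$$\frac{K(K-1)(K-2)}{N(N-1)(N-2)}\ge\frac29\Big(\frac\varepsilon3\Big)^3 .$$
Hence $2\varepsilon^3|E_0|/243\le K^2\Delta(K)$. As $\varepsilon^5=243\Delta(K)$, we obtain $|E_0|\le\varepsilon^2K^2$.

**The coloring.** Call a right vertex *exceptional* if it has more than $\varepsilon K$ edges in $E_0$. There are at most $\varepsilon K$ such vertices. Color red all edges at right vertices that are not heavy, and all edges of $E_0$ at right vertices that are not exceptional. Color the remaining edges blue. Every right vertex then has at most $\varepsilon K$ red edges.

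An induced matching has at most $\varepsilon K$ edges at exceptional vertices. Its other blue edges avoid $E_0$, have heavy right endpoints, and themselves form an induced matching. By maximality of the family, there are at most $\varepsilon K$ of them. ∎

### C.3 Proof of Theorem 4.2

We first describe the demands that a small equal expenditure fails to meet.

**Lemma C.1.** *Let $\Psi(c)=1$ and let $y^*$ be optimal. Suppose $s_r(c)>1/X$ for some $X\ge2$.*

- *(i) At most $2X^2$ suppliers $j$ of $r$ satisfy $c_j\theta_{rj}\le2X$.*
- *(ii) Some supplier $o$ of $r$ satisfies $c_oy_o^*\ge X^{-\sigma}$ and $c_o\theta_{ro}\le X^\sigma$.*

*Proof.* The hypothesis says that $\sum_jg_{rj}(1/(Xc_j))<1$. By (1), each supplier in (i) contributes at least $g_{rj}(\theta_{rj}/(2X^2))\ge1/(2X^2)$ to this sum. This proves (i).

For (ii), put $\zeta=2^{-1/\alpha}/X$. By (1), the creators with $c_jy_j^*<\zeta$ contribute less than $1/2$ in total to $\sum_jg_{rj}(y_j^*)$. There are at most $1/\zeta$ other creators, so one of them, $o$, has $g_{ro}(y_o^*)\ge\zeta/2$.

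Applying (1) again gives $\theta_{ro}\le(2/\zeta)^{1/\alpha}y_o^*$. Both claims now follow from $\zeta\le c_oy_o^*\le1$ and $2/\zeta\le X^{3/\alpha}$. ∎

We will show that the ratio is at most $4K/P$. If $P<2$, equal spending achieves this. Assume $P\ge2$, so that $\varepsilon<1$ and Lemma 4.1 applies.

**Feasibility and validity.** If $\lambda_r=s_r$, the requests $\lambda_r/c_j$ meet $r$. Otherwise some request $\theta_{rj}$ meets it.

The function $\lambda_r(c)$ is nondecreasing and homogeneous of degree one. So $\lambda_r(c)/c_j=\lambda_r(c/c_j)$ is nonincreasing in $c_j$ and nondecreasing in the other costs. Every request to $j$ is a nondecreasing function of this quantity, so the rule is valid. It is also invariant under scaling of $c$, so we may assume $\Psi(c)=1$.

**Expensive creators.** Put $Q=PM_2=P^\nu\ge2^{21}$.

Every demand has $\lambda_r\le1/P$. This is clear if $s_r\le1/P$. Otherwise Lemma C.1(ii), with $X=P$, gives $\lambda_r\le P^\sigma/M_1=1/P$. It follows that $c_jy_j\le Q$ for every $j$.

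Call $j$ *expensive* if $c_jy_j>1/P$. For each expensive $j$, choose a *witness* $r=r(j)$ that requests $\theta_{rj}=y_j$. Then $1/P<c_j\theta_{rj}\le m_{rj}\lambda_r\le Q$, and so
$$s_r\ge\lambda_r>\frac1{Pm_{rj}}\ge\frac1Q. \tag{11}$$
By Lemma C.1(i), every witness $r$ satisfies
$$\#\{\text{suppliers }k\text{ of }r:\ c_k\theta_{rk}\le2Q\}\le2Q^2. \tag{12}$$
Give each expensive creator the color of her edge to her witness.

**Red creators.** Let $r$ witness a red creator. By (11), $s_r\ge\lambda_r>1/(PM_1)$. Lemma C.1(ii), with $X=PM_1$, gives a supplier $o$ with
$$c_oy_o^*\ge\frac1Q,\qquad c_o\theta_{ro}\le\frac{M_2}{PM_1}.$$
The edge for $(r,o)$ must be red, since a blue edge would give $\lambda_r\le1/(PM_1)$. Also, $1/Q<s_r\le c_o\theta_{ro}\le Q$.

At most $Q$ creators satisfy $c_oy_o^*\ge1/Q$. For each of them, the range of $\theta_{ro}$ meets at most $2\log_2Q+2\le Q$ levels. Each resulting right vertex has at most $\varepsilon K$ red edges. So at most $Q^2\varepsilon K$ demands witness a red creator. By (12), there are at most $2Q^4\varepsilon K$ red creators.

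**Blue creators.** Let $J$ be the set of blue creators. For $j\in J$, let $v_j$ be the right endpoint of her witness edge. For distinct $i,j\in J$, draw an arc $i\to j$ if $r(i)$ is adjacent to $v_j$ in the level graph.

Such an arc implies $c_j\theta_{r(i)j}\le2c_j\theta_{r(j)j}\le2Q$. The set in (12) for $r(i)$ also contains $i$ itself, so every out-degree is at most $2Q^2-1$. The underlying undirected graph has average degree at most $4Q^2-2$. By Turán's theorem it has an independent set of size at least $|J|/(4Q^2)$.

The members of this set have distinct witnesses, since a shared witness would create an arc. Their witness edges therefore form a blue induced matching of the level graph. Lemma 4.1 gives $|J|\le8Q^2\varepsilon K$.

**Total cost.** Combining the counts and using $Q^5\varepsilon=1/P$,
$$c\cdot y\le\frac KP+Q\,(2Q^4+8Q^2)\,\varepsilon K\le\frac KP+3Q^5\varepsilon K=\frac{4K}P .$$
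Finally, $21\le\nu\le21/\alpha^4$ and $\Delta(K)\le1$. Hence
$$\frac{4K}P=4K\cdot3^{1/(5\nu+1)}\,\Delta(K)^{1/(25\nu+5)}\le5K\Delta(K)^{\alpha^4/530}.\qquad∎$$
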